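\documentclass{article}
\title{\textsc{A Monotonicity Proof of Convergence for Path-Complete Bounds on the Value Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1. }}{\hfill$\square$\par\medskip}

\newcommand{\Mset}{\langle M\rangle}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Ne}{\mathbb{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}

\begin{document}
\maketitle

\begin{abstract}
We consider the worst-case total cost, or \emph{value function}, of an autonomous discrete-time switched linear system that is asymptotically stable under arbitrary switching, with a positive definite quadratic cost. Ninite, Banse, Berger and Jungers proved that dual De Bruijn graphs of large order carry quadratic certificates whose pointwise maxima converge to this function. We give a simpler, self-contained proof. Our certificate is a finite-horizon cost in which a fixed number of final stages are counted twice. This quantity is nonincreasing in the horizon, and its monotonicity is exactly the inequality required on each edge of the graph. It also shows directly that the certificate bounds the value function. No dynamic programming argument or order-dependent normalization is needed, and the bounds converge monotonically with an explicit relative error. An example shows that the restriction to large orders cannot be removed.
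\end{abstract}

\section{Introduction}

A switched linear system evolves according to
\[
x_{k+1}=A_{\sigma(k)}x_k,
\]
where the signal $\sigma$ selects one of finitely many matrices at each step. When $\sigma$ is not under our control, a natural measure of performance is the \emph{value function} $J(x)$, the supremum of $\sum_{k}c(x_k)$ over all trajectories issued from $x$.

Ninite, Banse, Berger and Jungers~\cite{ninite2026} bound $J$ by placing a function $V_\alpha$ on each node of a labeled graph and requiring $V_\alpha\geq c+V_\beta\circ A_i$ on each edge from $\alpha$ to $\beta$ with label $i$. Their convergence theorem~\cite[Theorem~2]{ninite2026} says that this method loses nothing in the limit. If the system is asymptotically stable and $c$ is a positive definite quadratic form, then the inequalities have quadratic solutions on dual De Bruijn graphs of large order $l$, with $\max_\alpha V_\alpha\to J$ as $l\to\infty$.

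The proof in~\cite{ninite2026} quotes a theorem on uniform exponential stability to show that a sequence of worst-case cost ratios $\eta_l$ tends to zero. It divides the truncated costs by $1-\eta_l$ to make them feasible. It then bounds their maximum from below through two further results: a theorem turning the edge inequalities into a Bellman inequality, and a comparison principle for that inequality.

In this note, we fix one integer $L$ such that the cost is at least halved by any $L$ steps, and we \emph{count the last $L$ stages twice}:
\[
U_l=c(x_0)+\dots+c(x_{l-L})+2\,c(x_{l-L+1})+\dots+2\,c(x_l).
\]
Then $U_l-U_{l+1}=c(x_{l+1-L})-2\,c(x_{l+1})\geq0$. This inequality is itself the edge inequality of the graph of order $l$. When iterated, it says that $U_l$ dominates the total cost. Feasibility and the upper bound, which have separate proofs in~\cite{ninite2026}, thus become the same statement. Convergence follows because the part counted twice is halved every $L$ steps. The existence of $L$ is a classical form of exponential stability, and we prove it in full.

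\paragraph{Outline}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:upper} gives a direct proof of the general upper bound~\cite[Theorem~1]{ninite2026}, although our convergence proof does not depend on it. Section~\ref{sec:linear} proves the convergence theorem and shows that small orders must be excluded from its statement.

\paragraph{Related work}
The only earlier proof of the convergence theorem that we know of is the one in~\cite{ninite2026}. From it we keep the idea of attaching to a node a finite-horizon cost along the word that the node represents; Remark~\ref{rem:compare} gives the exact relation between the two constructions. The sequel~\cite{ninite2026robust} extends the upper bound to systems with inputs and general path-complete graphs, again through a Bellman inequality. Path-complete graphs come from~\cite{ahmadi2014}, and converse stability theorems with quadratic forms indexed by words appear in~\cite{lee2006},~\cite[Section~6]{ahmadi2014} and~\cite{dellarossa2023}. Chaining inequalities along a path, as in Section~\ref{sec:upper}, is the standard argument for stability~\cite{ahmadi2014} and is also used for stochastic certificates~\cite{abate2026}.

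The ingredients of our certificate are also known. Summing over a window whose length is a contraction time is the finite-step construction of Lyapunov functions~\cite{geiselhart2014}. In predictive control, a Lyapunov terminal cost makes the finite-horizon cost nonincreasing in the horizon~\cite{mayne2000}, and finite tails of stage costs serve as terminal costs, without or with a weight~\cite{kohler2021,perez2026}. Our contribution is to identify this monotonicity with the dual De Bruijn inequalities and to derive the theorem from it.

\paragraph{Notations}
We write $\Ne=\{0,1,\dots\}$ and $\Mset=\{1,\dots,M\}$. A \emph{quadratic function} is a map $x\mapsto x^\top Px$ with $P\succeq0$.

\section{Problem statement}\label{sec:problem}

\subsection{Systems and costs}

Given maps $f_1,\dots,f_M:\Re^n\to\Re^n$, an initial state $x\in\Re^n$ and a signal $\sigma:\Ne\to\Mset$ determine the trajectory
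\begin{equation}\label{eq:system}
x_0=x,\qquad x_{k+1}=f_{\sigma(k)}(x_k),\quad k\in\Ne.
\end{equation}
Let $c:\Re^n\to\Re_{\geq0}$ be a cost function. Once $x$ and $\sigma$ are fixed, we write $c_k\coloneqq c(x_k)$.

\begin{definition}[Value function]
The \emph{cost-to-go} of $\sigma$ and the \emph{value function}, both with values in $[0,+\infty]$, are
\[
J_\sigma(x)\coloneqq\sum_{k=0}^\infty c_k,\qquad J(x)\coloneqq\sup_{\sigma:\Ne\to\Mset}J_\sigma(x).
\]
\end{definition}

As in~\cite{ninite2026}, the system is called \emph{asymptotically stable} if each trajectory tends to $0$. No uniformity in $\sigma$ is assumed.

\subsection{Graphs and certificates}

Let $\calG=(\calS,\calE)$ be a graph with a finite nonempty node set $\calS$ and labeled edges $\calE\subseteq\calS\times\calS\times\Mset$. It is \emph{complete} if every node has an outgoing edge of every label, and \emph{co-complete} if every node has an incoming edge of every label.

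\begin{definition}[Certificate]
A \emph{certificate} on $\calG$ is a family of functions $V_\alpha:\Re^n\to\Re_{\geq0}$, $\alpha\in\calS$, such that
\begin{equation}\label{eq:edge}
V_\alpha(x)\geq c(x)+V_\beta(f_i(x)),\quad\forall\,x\in\Re^n,\ \forall\,(\alpha,\beta,i)\in\calE.
\end{equation}
It is \emph{quadratic} if every $V_\alpha$ is a quadratic function.
\end{definition}

\section{Upper bound on the value function}\label{sec:upper}

Certificates are of interest because of the following result, which needs neither linearity nor stability.

\begin{theorem}[{\cite[Theorem~1]{ninite2026}}]\label{thm:upper}
Let $\{V_\alpha\}_{\alpha\in\calS}$ be a certificate on $\calG$. Then $J\leq\min_\alpha V_\alpha$ if $\calG$ is complete, and $J\leq\max_\alpha V_\alpha$ if $\calG$ is co-complete.
\end{theorem}

\begin{proof}
Fix $x$, $\sigma$ and $H\geq1$. Adding~\eqref{eq:edge} along a path $\alpha_0,\dots,\alpha_H$ with labels $\sigma(0),\dots,\sigma(H-1)$ gives
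\begin{equation}\label{eq:path}
V_{\alpha_0}(x)\geq\sum_{k=0}^{H-1}c_k+V_{\alpha_H}(x_H)\geq\sum_{k=0}^{H-1}c_k.
\end{equation}
In a complete graph, such a path can be built forward from any $\alpha_0$, so the last sum is at most $\min_\alpha V_\alpha(x)$. In a co-complete graph, it can be built backward from any $\alpha_H$, so the sum is at most $\max_\alpha V_\alpha(x)$. Take the supremum over $H$ and $\sigma$.
\end{proof}

\section{Results for switched linear systems}\label{sec:linear}

From now on,
\begin{equation}\label{eq:linear}
f_i(x)=A_ix\quad\text{with }A_i\in\Re^{n\times n},\qquad c(x)=x^\top Qx\quad\text{with }Q\succ0.
\end{equation}

\subsection{Monotone convergence on dual De Bruijn graphs}

\begin{definition}[Dual De Bruijn graph]
The \emph{dual De Bruijn graph} $\calG_l$ of order $l\in\Ne$ has node set $\calS_l=\Mset^l$. Each word $(i_0,\dots,i_l)\in\Mset^{l+1}$ gives one edge, which goes from $(i_0,\dots,i_{l-1})$ to $(i_1,\dots,i_l)$ and has label $i_0$.
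\end{definition}

\begin{theorem}\label{thm:convergence}
Assume that the system given by~\eqref{eq:system} and~\eqref{eq:linear} is asymptotically stable. Then there are an integer $L\geq1$ and, for each $l\geq L$, a quadratic certificate $\{V^l_\alpha\}_{\alpha\in\calS_l}$ on $\calG_l$ such that $V^l\coloneqq\max_{\alpha\in\calS_l}V^l_\alpha$ satisfies
\begin{equation}\label{eq:main}
J(x)\leq V^{l+1}(x)\leq V^l(x)\leq\bigl(1+2^{1-\lfloor l/L\rfloor}\bigr)J(x),\quad\forall\,x\in\Re^n.
\end{equation}
In particular, $J$ is finite and $\lim_{l\to\infty}V^l(x)=J(x)$ for every $x\in\Re^n$.
\end{theorem}

\begin{remark}
The wording of~\cite[Theorem~2]{ninite2026} asks for a certificate at every $l\in\Ne$, whereas its proof constructs one only for large $l$. The restriction is necessary: Example~\ref{ex:small} shows that small orders may admit no quadratic certificate. At those orders $l<L$ which do admit one, any choice extends our sequence without affecting the limit.\hfill$\triangleleft$
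\end{remark}

The integer $L$ is supplied by the following lemma. Both the fact and the compactness argument are classical; compare~\cite{daubechies1992} and~\cite[Proposition~2.13]{sun2011}.

\begin{lemma}[Halving time]\label{lem:halving}
Under the assumptions of Theorem~\ref{thm:convergence}, there is an integer $L\geq1$ such that every trajectory satisfies
\begin{equation}\label{eq:halving}
c_{k+L}\leq\tfrac12\,c_k,\quad\forall\,k\in\Ne.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lVert\cdot\rVert$ be the matrix norm induced by the norm $\sqrt c$, and let $K\geq1$ bound all $\lVert A_i\rVert^2$. For each $\sigma$, the product $A_{\sigma(k-1)}\cdots A_{\sigma(0)}$ tends to $0$, since its columns are trajectories. Hence the sets
\[
\bigl\{\sigma:\lVert A_{\sigma(k-1)}\cdots A_{\sigma(0)}\rVert^2<\tfrac12\bigr\},\quad k\geq1,
\]
form an open cover of the compact product space $\Mset^\Ne$, and the first $N$ of them cover it for some $N$. A tail of a trajectory is a trajectory, so from any time $t$ we can jump to a time $t'\in\{t+1,\dots,t+N\}$ with $c_{t'}\leq\frac12c_t$.

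Choose $L$ with $K^N2^{1-L/N}\leq\frac12$. Starting from time $k$, jump until fewer than $N$ steps remain before time $k+L$. This takes more than $L/N-1$ jumps, and the remaining steps multiply the cost by at most $K^N$. Thus $c_{k+L}\leq K^N2^{1-L/N}c_k\leq\frac12c_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Take $L$ from Lemma~\ref{lem:halving}. For $l\geq L$, set
\[
U_l(x,\sigma)\coloneqq c_0+\dots+c_l+R_l,\qquad R_l\coloneqq c_{l-L+1}+\dots+c_l.
\]
By~\eqref{eq:halving},
\begin{equation}\label{eq:monotone}
U_l(x,\sigma)-U_{l+1}(x,\sigma)=c_{l+1-L}-2\,c_{l+1}\geq0.
\end{equation}
The function $U_l(\cdot,\sigma)$ is quadratic and depends on $\sigma$ only through $\alpha=(\sigma(0),\dots,\sigma(l-1))$. Call it $V^l_\alpha$, so that $V^l(x)=\max_\sigma U_l(x,\sigma)$.

\medskip\noindent\emph{Feasibility.}
Let $(\alpha,\beta,i_0)$ be the edge given by the word $(i_0,\dots,i_l)$, and let $\sigma$ begin with this word. The trajectory from $A_{i_0}x$ along $\beta$ has costs $c_1,\dots,c_{l+1}$. Therefore
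\[
V^l_\alpha(x)=U_l(x,\sigma)\quad\text{and}\quad c(x)+V^l_\beta(A_{i_0}x)=U_{l+1}(x,\sigma),
\]
so the edge inequality~\eqref{eq:edge} is exactly~\eqref{eq:monotone}.

\medskip\noindent\emph{Convergence.}
For all $H>l$,~\eqref{eq:monotone} gives $U_l\geq U_{l+1}\geq U_H\geq c_0+\dots+c_H$. Moreover, $R_l\leq J_\sigma(x)$ and $R_{l+L}\leq\frac12R_l$ for all $l\geq L$, whence $R_l\leq2^{1-\lfloor l/L\rfloor}J_\sigma(x)$. Letting $H\to\infty$, we obtain
\[
J_\sigma(x)\leq U_{l+1}(x,\sigma)\leq U_l(x,\sigma)\leq\bigl(1+2^{1-\lfloor l/L\rfloor}\bigr)J_\sigma(x).
\]
Taking the supremum over $\sigma$ yields~\eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:compare}
The argument also recovers the estimate obtained inside the proof in~\cite{ninite2026}. Suppose that $c_{k+L}\leq\theta c_k$ along all trajectories, with $0\leq\theta<1$. For $l\geq L-1$, give $R_l$ the weight $\theta/(1-\theta)$ in $U_l$. Then
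\[
U_l-U_{l+1}=\frac{\theta\,c_{l+1-L}-c_{l+1}}{1-\theta}\geq0,
\]
and we get, as above, a certificate with $J\leq V^l\leq J/(1-\theta)$. The certificate of~\cite{ninite2026} is the case $L=l+1$ and $\theta=\eta_l\coloneqq\sup_{x\neq0,\,\sigma}c_{l+1}/c_0$, available when $\eta_l<1$. There, the window and the weight change with the order. Keeping both fixed is what makes a single sequence $(U_l)$ serve all orders.\hfill$\triangleleft$
\end{remark}

\subsection{Infeasibility at small orders}

No threshold on the order works for all stable systems, even for $n=2$ and $M=3$. The following example adds a scalar mode to a pair of matrices used in~\cite{ahmadi2014}, which goes back to Ando and Shih~\cite{ando1998}.

\begin{example}\label{ex:small}
Given $l_0\in\Ne$, choose $\gamma\in(0,1)$ with $2\gamma^{2l_0+2}\geq1$. Let $Q=I$ and
\[
A_1=\gamma\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
A_2=\gamma\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad
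A_3=\gamma I.
\]
Since $\lVert A_ix\rVert_\infty\leq\gamma\lVert x\rVert_\infty$, the system is asymptotically stable. Suppose that $\calG_l$ has a quadratic certificate for some $l\leq l_0$, and let $W$ be its function at the node $3^l=(3,\dots,3)$. For $j\in\{1,2\}$, the consecutive subwords of length $l+1$ of $3^l\,j\,3^l$ form a closed path at this node, with label sequence $3^l\,j$. Applying~\eqref{eq:path} to this path and to the basis vector $x=e_j$ gives
\[
W(e_1)\geq1+\gamma^{2l+2}\,W(e_1+e_2),\qquad W(e_2)\geq1+\gamma^{2l+2}\,W(e_1-e_2).
\]
By the parallelogram identity, $w\coloneqq W(e_1)+W(e_2)\geq0$ satisfies $w\geq2+2\gamma^{2l+2}w\geq2+w$, a contradiction.\hfill$\triangleleft$
\end{example}

\section{Conclusion}

For asymptotically stable switched linear systems with a positive definite quadratic cost, the convergence of dual De Bruijn bounds follows from the existence of a halving time $L$. Counting the last $L$ stages twice makes the finite-horizon cost nonincreasing, which gives both the edge inequalities and the upper bound, while the excess decays geometrically. Like the theorem of~\cite{ninite2026}, this concerns the existence of good certificates. It makes no claim about the certificate selected by a particular objective function in a semidefinite program.

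\end{document}
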